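# Additive Scales for Continuous Sub$*$ Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f$ on a lattice is sub$*$ if $f(s\vee\sigma)*f(s\wedge\sigma)\le f(s)*f(\sigma)$ for all $s,\sigma$. Li Calzi and Veinott showed that algebraic conditions on $*$, such as associativity, permit a strictly increasing change of scale that makes $f$ subadditive (submodular). This paper shows that continuity of $f$ can take the place of those conditions. Let $*$ be continuous and strictly increasing on a real interval. Let $f$ be a continuous sub$*$ function on a convex sublattice of $\Re^n$ or, more generally, on a distributive topological lattice whose comparable points are joined by increasing paths. Then $f$ is subadditivizable on every finite sublattice, and one scale with values in an ordered field makes all such $f$ subadditive. The scale can be taken real if the interval is open and $*$ is commutative with a locally Lipschitz gradient that is positive on the diagonal. If $*$ is also twice continuously differentiable, the real scale is unique up to a positive affine map and solves an explicit differential equation. Commutativity cannot be omitted from the assertion about real scales, and no weaker concave modulus of continuity can replace the Lipschitz condition. The method also shows that a continuous lattice-subextremal function on such a lattice is subadditive if the defining inequality holds whenever the two terms on one of its sides are equal.

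*Keywords.* Lattice programming. Sub$*$, subadditive, subadditivizable and subextremal functions. Standard sequences. Means.

## 1. Introduction

Lattice programming derives the monotonicity of optimal decisions from conditions that relate the values of a function at two points to its values at their meet and join. The best known condition is subadditivity, also called submodularity. In 1969 Veinott replaced addition by a general operation $*$, calling $f$ *sub$*$* if

$$f(s\vee\sigma)*f(s\wedge\sigma)\le f(s)*f(\sigma)\quad\text{for all } s,\sigma .$$

Li Calzi and Veinott (1992) showed that for strictly increasing $*$ these functions are lattice-subextremal, which is to say quasisubmodular in the sense of Milgrom and Shannon (1994). They also asked when a sub$*$ function $f$ is *subadditivizable*, i.e., when $g\circ f$ is subadditive for some continuous strictly increasing $g$. They proved that this is so for three classes of continuous operations, two associative and one medial. In each case a theorem on functional equations shows that $*$ is itself a sum or an average in another scale.

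That argument says nothing about the remaining operations. Indeed, Theorem 6 below shows that a continuous commutative strictly increasing operation on an open interval that has no additive representation admits a sub$*$ function on twelve points that is not subadditivizable. But many applications concern continuous functions of real variables. Do nonadditive operations yield anything new there?

We show that on finite sets of points they do not. Suppose $f$ is continuous and sub$*$ on a convex sublattice of $\Re^n$, or on any of the path lattices defined in Section 2. If $*$ is continuous and strictly increasing, then $f$ is subadditivizable on each finite sublattice (Theorem 5). No identity is assumed of $*$, not even commutativity.

Whether one real scale serves on the whole lattice is a matter of smoothness. It does if $*$ is commutative on an open interval and its mean agrees with the arithmetic mean up to a locally quadratic error (Theorem 7). It can fail for any weaker error bound of the kind described in Theorem 9. For example, a positive continuous function that is sub$*$ for the logarithmic mean has a subadditive cube root, although the logarithmic mean is additive in no scale.

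The closest earlier results, besides those of Li Calzi and Veinott, are due to Chambers and Echenique (2009). They used a theorem of the alternative to show that an increasing quasisupermodular function on a finite lattice has a supermodular representation. We use the same kind of alternative, but assume no monotonicity of $f$. Lattice-subextremality and continuity alone do not suffice for our conclusion (Example 2). Fujishige and Mizutani (2026) review the ordinal classes, and Kannai (1977) treats the analogous problem of making a quasiconcave function concave.

Our main tool, the standard sequence, comes from web geometry and measurement theory; see Blaschke and Bol (1938), Debreu (1960), and Krantz, Luce, Suppes and Tversky (1971). There a cancellation axiom assures that standard sequences measure the operation consistently. Here that axiom is absent, but the sequences still give one-sided bounds on continuous sub$*$ functions.

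Section 2 establishes these bounds. Section 3 treats arbitrary continuous strictly increasing operations. Section 4 constructs real scales and shows that the smoothness required is sharp. Section 5 applies the bounds to lattice-subextremal functions.

## 2. Standard Sequences

Let $T$ be a real interval of positive length. An *operation* on $T$ is a map $*:T\times T\to\Re$; its values need not lie in $T$. It is *strictly increasing* if it is so in each argument. Sub$*$ functions take their values in $T$. Scales $g$ are real-valued unless we say otherwise.

**Path Lattices.** Call $L$ a *path lattice* if it is a distributive lattice with a topology in which the join is continuous and each pair $r\le s$ is joined by a continuous increasing path. Examples are the convex sublattices of $\Re^n$ or of a Banach lattice, and the measure algebra of a finite nonatomic measure. Put $Q=[0,1]^2$.

**Lemma 1. Reduction to the Square.** *If $s,\sigma$ lie in a path lattice $L$, there is a continuous lattice morphism $\mu:Q\to L$ with $\mu(1,0)=s$ and $\mu(0,1)=\sigma$.*

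*Proof.* Let $s_x$ and $\sigma_y$ be continuous increasing paths from $r=s\wedge\sigma$ to $s$ and $\sigma$ respectively. The map $\mu(x,y)=s_x\vee\sigma_y$ is continuous and preserves joins. It preserves meets by distributivity, because $s_x\wedge\sigma_y=r$ for all $x,y$. ∎

Thus if $f$ is continuous and sub$*$ on $L$, then $\varphi=f\circ\mu$ is so on $Q$. For a function $g$ defined at the four corner values of $\varphi$, put

$$D_\varphi(g)=g(\varphi(1,0))+g(\varphi(0,1))-g(\varphi(0,0))-g(\varphi(1,1)).$$

Then $g\circ f$ satisfies the subadditive inequality at $s,\sigma$ if and only if $D_\varphi(g)\ge0$.

By Theorem 4 of Li Calzi and Veinott (1992), $f$ is *lattice-subextremal* if and only if, for all $s,\sigma$,

$$f(s)\le f(s\wedge\sigma)\Rightarrow f(s\vee\sigma)\le f(\sigma)\quad\text{and}\quad f(s)<f(s\wedge\sigma)\Rightarrow f(s\vee\sigma)<f(\sigma).\tag{1}$$

The reader may take this as the definition. It plainly holds if $f$ is sub$*$ with $*$ commutative and strictly increasing.

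A *rectangle* is a set $[x,x']\times[y,y']$, possibly degenerate. We compare the values at the two ends of an edge in the increasing direction. On a rectangle, (1) says that a weak (resp., strict) fall along the lower or left edge forces a weak (resp., strict) fall along the parallel edge. Equivalently, a weak (resp., strict) rise along the upper or right edge forces a weak (resp., strict) rise along the parallel edge.

**Two Normalizations.** Suppose $*$ is continuous and strictly increasing. Interchanging $s$ and $\sigma$ shows that a sub$*$ function remains one when $u*v$ is replaced by $\min(u*v,v*u)$. This operation is commutative, continuous and strictly increasing.

Next, suppose $*$ is commutative. Let $J\subseteq T$ be a compact interval, and let $\pi u$ be the point of $J$ nearest to $u$. The *extension of $*$ from $J$* is the operation

$$(u,v)\mapsto(\pi u)*(\pi v)+(u-\pi u)+(v-\pi v)$$

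on $\Re$. It agrees with $*$ on $J$. It is also *solvable*, by which we mean that it is commutative, continuous and strictly increasing on $\Re$, and maps $\Re$ onto $\Re$ in each argument.

**Standard Sequences and Counting Functions.** Let $*$ be solvable. Denote by $\rho(u,v)$ the unique $w$ with $u*w=v*v$. The function $\rho$ is continuous, since the inequalities $u*(w-\epsilon)<v*v<u*(w+\epsilon)$ persist under small changes of $u,v$. Also $\rho(u,u)=u$, and $v$ lies strictly between $u$ and $\rho(u,v)$ when $u\ne v$.

Hence for each $u$ and each $h>0$ there is a unique strictly increasing sequence $(t_j)_{j\in\mathbb Z}$ with $t_0=u$, $t_1=u+h$ and

$$t_{j-1}*t_{j+1}=t_j*t_j\quad\text{for all } j.\tag{2}$$

Call it the *standard sequence from $u$ with step $h$*. Each $t_j$ is continuous in $h$ and tends to $u$ as $h\downarrow0$. As $h\to\infty$, we have $t_1\to\infty$, and so $t_{-1}\to-\infty$ by (2).

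The *span* of the sequence is the open interval $(\inf_jt_j,\sup_jt_j)$, which may be bounded. Its *counting function* is $G(v)=\min\{j:v\le t_j\}$, defined on the span. Thus $t_{G(v)-1}<v\le t_{G(v)}$.

Given a real function $\varphi$ on $Q$ and any strictly increasing sequence $(t_j)_{j\in\mathbb Z}$, let $P(i,j)$ be the assertion that, for every integer $m$ and every rectangle $[x,x']\times[y,y']\subseteq Q$,

$$\varphi(x,y)\ge t_m,\quad\varphi(x',y)\le t_{m+i},\quad\varphi(x,y')\le t_{m+j}\quad\text{imply}\quad\varphi(x',y')\le t_{m+i+j}.$$

**Lemma 2. Propagation.** *If $\varphi$ is continuous and $P(i,j)$ holds for $|i|,|j|\le1$, then $P(i,j)$ holds for all integers $i,j$.*

*Proof.* Use induction on $|i|+|j|$. By symmetry, suppose $|i|\ge2$. Write $i=i'+i''$, where $i',i''$ are nonzero and have the sign of $i$. Take a rectangle satisfying the hypotheses of $P(i,j)$, and put $l=m+i'$.

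Suppose $\varphi(\xi,y)=t_l$ for some $\xi\in[x,x']$. Then $P(i',j)$ on $[x,\xi]\times[y,y']$ gives $\varphi(\xi,y')\le t_{l+j}$. Now $P(i'',j)$ on $[\xi,x']\times[y,y']$, with $l$ in place of $m$, gives the conclusion.

If there is no such $\xi$, then by continuity $i>0$, and on the lower edge $\varphi$ is either wholly below or wholly above $t_l$. In the first case $P(i',j)$ gives $\varphi(x',y')\le t_{l+j}\le t_{m+i+j}$. In the second case $\varphi(x,y)\ge t_l$ and $\varphi(x,y')\le t_{l+j}$, so $P(i'',j)$ with $l$ in place of $m$ gives the conclusion. ∎

The next result says that every counting function makes $\varphi$ subadditive to within one unit, however fine the standard sequence may be.

**Lemma 3. Counting Inequalities.** *Suppose $*$ is solvable, $\varphi$ is continuous and sub$*$ on $Q$, and $G$ is the counting function of a standard sequence whose span contains the corner values of $\varphi$. Then*

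$$D_\varphi(G)\ge-1.\tag{3}$$

*If the span also contains $\varphi(x,0)$ and $\varphi(0,y)$, then it contains $\varphi(x,y)$, and $N=G\circ\varphi$ satisfies*

$$-D_\varphi(G)-2\le N(x,y)-N(x,0)-N(0,y)+N(0,0)\le1.\tag{4}$$

*Proof.* For $|i|,|j|\le1$, commutativity and (2) give $t_{m+i}*t_{m+j}=t_{m+i+j}*t_m$. Under the hypotheses of $P(i,j)$, therefore,

$$\varphi(x',y')*t_m\le\varphi(x',y')*\varphi(x,y)\le\varphi(x',y)*\varphi(x,y')\le t_{m+i+j}*t_m .$$

Thus $P(i,j)$ holds for these $i,j$, and by Lemma 2 for all $i,j$. It follows that if the lower left value of a rectangle has count $m$, and the two adjacent corner values are at most $t_i$ and $t_j$, then the upper right value is at most $t_{i+j-m+1}$.

Apply this rule to $Q$ to obtain (3). Applied to $[0,x]\times[0,y]$, it gives $\varphi(x,y)\le t_l$ for $l=N(x,0)+N(0,y)-N(0,0)+1$.

Now let $l$ be any integer with $\varphi(x,y)\le t_l$. The rule on $[x,1]\times[0,y]$ gives $\varphi(1,y)\le t_{l+N(1,0)-N(x,0)+1}$. The rule on $[0,1]\times[y,1]$ then gives

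$$N(1,1)\le l+N(1,0)-N(x,0)+N(0,1)-N(0,y)+2 .$$

So these $l$ are bounded below, and $\varphi(x,y)$ lies in the span. Taking the least such $l$ yields (4). ∎

## 3. Continuous Strictly Increasing Operations

To exploit (3), we need standard sequences that are fine and still cover the values at hand. Such sequences need not exist, since a fine sequence may converge before it has gone far. The next lemma rules this out when (3) is nearly tight.

Call a function $\varphi$ on $Q$ *trivial* if $\varphi(0,0)$ is at most one of $\varphi(1,0),\varphi(0,1)$ and $\varphi(1,1)$ is at most the other. In that event $D_\varphi(g)\ge0$ for every increasing $g$. Denote by $I_\varphi$ the smallest interval containing the corner values of $\varphi$.

**Lemma 4. Nearly Tight Squares.** *Suppose $*$ is solvable and $\varphi$ is continuous, sub$*$ and nontrivial on $Q$. Let $G_1,G_2,\dots$ be counting functions of standard sequences whose spans contain $I_\varphi$, with $D_\varphi(G_n)$ bounded. Let $\Omega$ be an open set such that, for $u\in I_\varphi$, the sequence $G_n(u)$ is bounded if and only if $u\in\Omega$. Then $I_\varphi$ is contained in $\Omega$ or disjoint from it.*

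*Proof.* Suppose not. Consider, for each edge of $Q$, the closed interval between the values of $\varphi$ at its ends. These four intervals cover $I_\varphi$, and consecutive ones intersect. Hence one of them meets both $\Omega$ and its complement. The maps $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(1-x,1-y)$ preserve all the hypotheses, so we may assume that it belongs to the lower edge.

A continuous function on $[0,1]$ with distinct end values has a *traverse*, i.e., a subinterval on which it has the same initial and final values and stays between them. To find one, take the first visit to the final value and the last earlier visit to the initial value. Let $X$ be a traverse of $\varphi(\cdot,0)$. The set $\{x\in X:\varphi(x,0)\in\Omega\}$ is nonempty, proper and open in $X$. It therefore contains a sequence $x_l$ converging to a point $\bar x\in X$ with $\varphi(\bar x,0)\notin\Omega$.

Since $\varphi$ is nontrivial, either $\varphi(0,1)<\varphi(0,0)$ or $\varphi(1,1)>\varphi(1,0)$. In the second case $\varphi(0,1)>\varphi(0,0)$ by (1). So in either case $\varphi(0,\cdot)$ has a traverse $Y=[y_0,y_1]$. In the first case (1) gives $\varphi(\bar x,y_1)<\varphi(\bar x,y_0)$. In the second, (1) applied to $[0,\bar x]\times[0,y_0]$, $[\bar x,1]\times[0,1]$ and $[0,\bar x]\times[y_1,1]$ gives

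$$\varphi(\bar x,y_0)\le\varphi(\bar x,0)<\varphi(\bar x,1)\le\varphi(\bar x,y_1).$$

Thus $\varphi(\bar x,\cdot)$ is not constant on $Y$, and so takes uncountably many values there.

On the intersection of the spans, call $u$ and $v$ equivalent if $G_n(u)-G_n(v)$ is bounded. The equivalence classes are intervals because each $G_n$ is increasing. For $x,x'\in X$ and $y\in Y$, Lemma 3 shows that $\varphi(x,y)$ and $\varphi(x',y)$ lie in every span. By (4), they are equivalent if and only if $\varphi(x,0)$ and $\varphi(x',0)$ are.

Consequently, for each $y\in Y$, the points $\varphi(x_l,y)$ all lie in one class, and their limit $\varphi(\bar x,y)$ does not lie in it. That class has positive length, and $\varphi(\bar x,y)$ is one of its endpoints. But there are only countably many classes of positive length, which is a contradiction. ∎

**Theorem 5. Additive Scales without Algebraic Conditions.** *Suppose $*$ is a continuous strictly increasing operation on $T$.*

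1° *If $f$ is a continuous sub$*$ function on a path lattice, then its restriction to each finite sublattice is subadditivizable.*

2° *There are an ordered field $\Gamma$ and a strictly increasing $g:T\to\Gamma$, depending only on $*$, such that $g\circ f$ is subadditive for every continuous sub$*$ function $f$ on every path lattice.*

*Proof.* We show that for each finite set $\Phi$ of continuous sub$*$ functions on $Q$, there is a continuous strictly increasing $g_\Phi:\Re\to\Re$ with $D_\varphi(g_\Phi)\ge0$ for all $\varphi\in\Phi$. We may discard the trivial members of $\Phi$. By the two normalizations, with $J$ containing the images of all members of $\Phi$, we may assume that $*$ is solvable.

Let $v_1<\dots<v_r$ be the corner values that occur. There are coefficients $A_{\varphi l}$ such that, for every $g$,

$$D_\varphi(g)=\sum_lA_{\varphi l}\,\bigl(g(v_{l+1})-g(v_l)\bigr),$$

and $A_{\varphi l}=0$ unless $[v_l,v_{l+1}]\subseteq I_\varphi$. A solution of $Aw\ge0$ with all $w_l\ge1$ yields a piecewise linear $g_\Phi$.

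Suppose there is no solution. By Farkas' lemma, there is a $\lambda\ge0$ with $\lambda A\le0$ and $\lambda A\ne0$. Choose consecutive corner values $u<v$ for which the corresponding component of $\lambda A$ is $-\kappa<0$. Let $K$ be the connected component of $\bigcup\{I_\varphi:\lambda_\varphi>0\}$ that contains $[u,v]$. Put $\Psi=\{\varphi:\lambda_\varphi>0,\ I_\varphi\subseteq K\}$. The other $I_\varphi$ with $\lambda_\varphi>0$ are disjoint from $K$. Hence every increasing $G$ on $K$ satisfies

$$\sum_{\varphi\in\Psi}\lambda_\varphi D_\varphi(G)\le-\kappa\,\bigl(G(v)-G(u)\bigr).$$

Let $H$ be the set of $h>0$ for which the span of the standard sequence from $u$ with step $h$ contains $K$. Let $G_h$ be the counting function of that sequence. The last inequality and (3) give a constant $B$ such that

$$G_h(v)-G_h(u)\le B\quad\text{and}\quad|D_\varphi(G_h)|\le B\qquad\text{for all } h\in H,\ \varphi\in\Psi.\tag{5}$$

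Since $K$ is compact, $H$ is open and contains all large $h$. We claim that $H$ is also closed in $(0,\infty)$. Let $h_n\in H$ converge to $h>0$, and let $\Omega$ be the span for step $h$. Each term of a standard sequence is continuous in the step. So for $z\in K$, the sequence $G_{h_n}(z)$ is bounded if and only if $z\in\Omega$. By (5) and Lemma 4, each $I_\varphi$ with $\varphi\in\Psi$ lies in $\Omega$ or is disjoint from it. These finitely many compact intervals have the connected union $K$, and $u\in K\cap\Omega$. Hence $K\subseteq\Omega$, which proves the claim.

It follows that $H=(0,\infty)$. But every term of the standard sequence tends to $u$ as $h\downarrow0$, so $G_h(v)-G_h(u)\to\infty$. This contradicts (5), and so $g_\Phi$ exists.

Assertion 1° now follows from Lemma 1. For 2°, take an ultrafilter on the collection of all finite sets $\Phi$ that contains $\{\Phi:\varphi\in\Phi\}$ for each $\varphi$. Let $\Gamma$ be the associated ultrapower of $\Re$, and let $g(u)$ be the class of $(g_\Phi(u))_\Phi$. Then $g$ is strictly increasing and $D_\varphi(g)\ge0$ for every continuous sub$*$ function $\varphi$ on $Q$. Apply Lemma 1 again. ∎

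Strict monotonicity cannot be weakened so far as to admit $*=\vee$. The function $|x|\vee|y|$ is sub$\vee$ on $\Re^2$ because its level sets are sublattices. But subadditivity of a transform of it at $(1,-1)$ and $(0,0)$ would require $g(1)\le g(0)$.

**Finite Lattices.** For comparison, we record that an algebraic condition is necessary when the paths are absent. This follows from a theorem of Debreu (1960); see also Wakker (1989, Chapter III). Suppose a continuous strictly increasing operation on $T$ satisfies *double cancellation*:

$$u_1*v_2\le u_2*v_1\quad\text{and}\quad u_2*v_3\le u_3*v_2\quad\text{imply}\quad u_1*v_3\le u_3*v_1 .$$

The theorem asserts that there are then continuous $g_1,g_2$ such that $g_1(u)+g_2(v)$ orders the pairs $(u,v)$ exactly as $u*v$ does.

Let $L_0$ be the sublattice $\{0,1\}^2\cup\{2,3\}^2\cup\{4,5\}^2$ of $\Re^2$.

**Theorem 6. Characterization of Additive Operations.** *The following properties of a commutative, continuous, strictly increasing operation $*$ on an open interval $T$ are equivalent.*

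1° *For some continuous strictly increasing $g$, the sum $g(u)+g(v)$ orders the pairs $(u,v)$ exactly as $u*v$ does.*

2° *Every sub$*$ function on every lattice is subadditivizable.*

3° *Every sub$*$ function on $L_0$ is subadditivizable.*

4° *$*$ satisfies double cancellation.*

*Proof.* $1^\circ\Rightarrow2^\circ\Rightarrow3^\circ$. Immediate.

$3^\circ\Rightarrow4^\circ$. If double cancellation fails, choose $v_1'>v_1$ with $u_3*v_1'\le u_1*v_3$. Assign this inequality and the two premises of double cancellation to the three squares of $L_0$. On each square, put the two terms of the smaller side at the meet and join, and the other two terms at the remaining corners. The resulting function is sub$*$. Adding the three subadditive inequalities for a transform of it gives $g(v_1')\le g(v_1)$, so 3° fails.

$4^\circ\Rightarrow1^\circ$. By commutativity, $g_2(u)+g_1(v)$ gives the same order as $g_1(u)+g_2(v)$. Take $g=g_1+g_2$. ∎

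## 4. Real Scales

In this section $T$ is open. If $*$ is commutative, continuous and strictly increasing, its *mean* $M(u,v)$ is the unique $m$ between $u$ and $v$ with $m*m=u*v$. Say that $*$ is of *second order* if for each compact interval $J\subset T$ there is a $C>0$ such that

$$\Bigl|M(u,v)-\frac{u+v}{2}\Bigr|\le C(u-v)^2\quad\text{for all } u,v\in J.\tag{6}$$

If $M$ is read as the certainty equivalent of an even-chance lottery, (6) bounds the risk premium by a multiple of the variance; cf. Pratt (1964) and Segal and Spivak (1990).

Write $F(u,v)=u*v$, with subscripts denoting partial derivatives. Condition (6) holds if $F$ has a locally Lipschitz gradient and $F_1>0$ on the diagonal. For then $F_1=F_2$ on the diagonal, so $F(m-e,m+e)-F(m,m)=O(e^2)$, while the derivative of $F(m,m)$ is bounded away from zero on $J$.

**Theorem 7. Existence of a Real Scale.** *Suppose $*$ is a commutative, continuous, strictly increasing operation of second order on an open interval $T$. Then there is a $g:T\to\Re$ with a positive locally Lipschitz derivative such that $g\circ f$ is subadditive for every continuous sub$*$ function $f$ on every path lattice.*

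*Proof.* Fix $u_0\in T$ and a compact interval $J\subset T$, of length $|J|$, with $u_0$ in its interior. Extend $*$ from $J$. Let $(t_j)$ be the standard sequence from $u_0$ with a small step $h$, and put

$$d_j=t_{j+1}-t_j,\qquad z_j=\frac{d_{j-1}-d_j}{d_{j-1}+d_j}.$$

Suppose $t_{j-1},t_{j+1}\in J$. Then $t_j=M(t_{j-1},t_{j+1})$, so (6) gives $|z_j|\le2C(d_{j-1}+d_j)$. By uniform continuity of $\rho$ on $J\times J$, there is a $\delta>0$ such that $d_{j-1}+d_j\le1/(4C)$ whenever either summand is at most $\delta$. In that event $|z_j|\le\frac12$, and

$$\Bigl|\ln\frac{d_{j-1}}{d_j}\Bigr|=\Bigl|\ln\frac{1+z_j}{1-z_j}\Bigr|\le3|z_j|\le6C(d_{j-1}+d_j).\tag{7}$$

Put $B=\exp(12C|J|)$, and take $h\le\delta/B$ with $u_0+h\in J$. Summing (7) and using induction in both directions from $j=0$ gives $h/B\le d_j\le Bh$ for each step contained in $J$. Thus the sequence leaves $J$ on both sides. By uniform continuity of $\rho$, the two steps that leave $J$ also tend to zero with $h$.

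Let $g_h$ be the piecewise linear function with $g_h(t_j)=jh$ at the terms in $J$. Its slopes $h/d_j$ lie in $[1/B,B]$. By (7), with one-sided derivatives at the breakpoints,

$$|\ln g_h'(u)-\ln g_h'(v)|\le12C\,(|u-v|+2Bh).$$

Enlarging $J$ does not alter the terms already in $J$, and so only extends $g_h$. The Arzelà–Ascoli argument, with a diagonal selection over intervals exhausting $T$, now gives a sequence $h\downarrow0$ along which $\ln g_h'$ converges locally uniformly to a locally Lipschitz function $\ell$. Along this sequence, $g_h(u)\to g(u)\equiv\int_{u_0}^u\exp\ell$.

Let $\varphi$ be continuous and sub$*$ on $Q$, and choose $J$ with the image of $\varphi$ in its interior. The counting functions satisfy $|hG_h-g_h|\le h$, and (3) gives $D_\varphi(hG_h)\ge-h$. Hence $D_\varphi(g)\ge0$, and Lemma 1 completes the proof. ∎

**Twice-Differentiable Operations.** With two continuous derivatives the scale can be identified. The matrix in 2° below is that of Lemma 24 of Li Calzi and Veinott (1992), with their constant $k$ replaced by a function computed from $*$.

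**Theorem 8. Identification of the Scale.** *Suppose $F(u,v)=u*v$ is commutative, strictly increasing and twice continuously differentiable on an open interval $T$, with $F_1>0$ on the diagonal. Put*

$$k(u)=\frac{F_{11}(u,u)-F_{12}(u,u)}{F_1(u,u)},$$

*and let $g$ be a solution of $g''=kg'$ with $g'>0$.*

1° *$g\circ f$ is subadditive for every continuous sub$*$ function $f$ on every path lattice.*

2° *If $f$ is twice continuously differentiable near a point of $\Re^n$, with values in $T$, and the off-diagonal elements of $\nabla^2f+k(f)\nabla f\nabla f^{\mathrm T}$ are negative at that point, then $f$ is sub$*$ on some cube centered there.*

3° *Every continuous strictly increasing function on $T$ with the property of $g$ in 1° is a positive affine transform of $g$.*

*Proof.* 1°. By Taylor's theorem, uniformly for $m$ in a compact set,

$$M(m-e,m+e)=m+\tfrac12k(m)e^2+o(e^2).$$

Thus $*$ is of second order. In the proof of Theorem 7 we now have

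$$\ln\frac{d_{j-1}}{d_j}=k(t_j)\,\frac{d_{j-1}+d_j}{2}+o(h),$$

uniformly over the $O(1/h)$ steps in $J$. Summing gives $\ell(u)=\int_{u_0}^uk$. So the scale constructed there is a positive affine transform of $g$.

2°. Replace $f$ by $g\circ f$ and $F(u,v)$ by $F(g^{-1}(u),g^{-1}(v))$. By the chain rule, this reduces the assertion to the case $k=0$. On a small cube, the off-diagonal elements of $\nabla^2f$ are then at most some $-\eta<0$, and the first partial derivatives are bounded in absolute value by some $\Lambda$.

For $s,\sigma$ in the cube, put $a=f(s\wedge\sigma)$, $p=f(s)-a$ and $q=f(\sigma)-a$. Let $\xi$ and $\zeta$ be the $\ell_1$ distances of $s$ and $\sigma$ from $s\wedge\sigma$. The two displacements are nonnegative and have disjoint supports, so

$$|pq|\le\Lambda^2\xi\zeta\quad\text{and}\quad f(s\vee\sigma)\le a+p+q-\eta\xi\zeta .$$

The function $E(p,q)=F(a+p+q,a)-F(a+p,a+q)$ vanishes when $p=0$ or $q=0$. Its mixed derivative is $F_{11}(a+p+q,a)-F_{12}(a+p,a+q)$, which tends uniformly to zero as the cube shrinks. So for any $\epsilon>0$, we have $|E(p,q)|\le\epsilon|pq|$ on a small enough cube. If $c>0$ is a local lower bound for $F_1$, then

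$$F(f(s\vee\sigma),a)-F(f(s),f(\sigma))\le(\epsilon\Lambda^2-c\eta)\,\xi\zeta ,$$

which is nonpositive for small $\epsilon$.

3°. Again reduce to $k=0$, and let $\gamma$ have the stated property. Suppose $\theta$ is smooth with values in $T$, $\theta'>0$ and $\theta''<0$. By 2°, $\theta(x+y)$ is sub$*$ on small squares. Subadditivity of $\gamma(\theta(x+y))$ on those squares makes $\gamma\circ\theta$ locally midpoint concave, and hence concave. Taking $\theta(z)=z-\epsilon z^2$ on compact intervals and letting $\epsilon\downarrow0$ shows that $\gamma$ is concave. The same argument with $\theta(x-y)$ and $\theta''>0$ shows that $\gamma$ is convex. ∎

**Example 1.** Let $*$ be the logarithmic mean $(u-v)/(\ln u-\ln v)$ on $(0,\infty)$. Then $M(m-e,m+e)=m-e^2/(3m)+o(e^2)$, so $k(u)=-2/(3u)$ and $g(u)=u^{1/3}$. Thus every continuous sub$*$ function on a path lattice has a subadditive cube root.

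This does not follow from the sub$*$ inequality at a single pair. Since $1*8=7/\ln8<3.37$, that inequality permits the values $1$ and $8$ at the meet and join, with $3.37$ at both other corners. Yet $1+8^{1/3}>2(3.37)^{1/3}$. It follows that $*$ has no additive representation, since by 3° of Theorem 8 the cube root would have to be one. So by Theorem 6, $*$ violates double cancellation.

**Example 2.** With the same operation, let $f(x,y)=x*(1+|y|)$ for $x>0$ and $y\in\Re$. This continuous function is lattice-subextremal, since its differences along parallel edges of a rectangle have the same sign. Suppose $g\circ f$ is subadditive on a finite grid that is symmetric under $y\mapsto-y$. Comparing each rectangle with its mirror image shows that equality holds, so $g\circ f$ is additively separable on the grid. Hence double cancellation holds for the arguments $x$ and $1+|y|$ that occur there. By homogeneity, $*$ violates double cancellation with all arguments exceeding one. So $f$ is not subadditivizable on some finite grid, and Theorem 5 does not extend to all continuous lattice-subextremal functions.

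**Sharpness.** The next result shows that no weaker concave modulus of continuity of the gradient suffices for a real scale, even if the scale may depend on $f$. In particular, a Hölder condition with exponent less than one does not suffice.

**Theorem 9. Failure below Lipschitz Gradients.** *Suppose $\omega:[0,\infty)\to[0,\frac12]$ is continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Put $W(z)=\int_0^{|z|}\omega$ and*

$$u*v=u+v+W(u-v),\qquad f(x,y)=x-y+\tfrac1{12}W(x+y).$$

*Then $*$ is commutative, its partial derivatives lie in $[\frac12,\frac32]$ and have modulus of continuity $2\omega$ in the $\ell_1$ norm, and its mean exceeds the arithmetic mean by $\frac12W(u-v)$. The function $f$ is sub$*$ on $\Re^2$, but no strictly increasing real transform of $f$ is subadditive on any square centered at the origin.*

*Proof.* Concavity of $\omega$ gives $|W'(z+t)-W'(z)|\le2\omega(t)$ for $t\ge0$. The assertions about $*$ follow.

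Consider a rectangle with side lengths $\xi,\zeta$, and put $\beta=(\xi\wedge\zeta)\,\omega(\xi\vee\zeta)$. The values of $f$ at its lower left, lower right, upper left and upper right corners have the form $a$, $a+p$, $a-q$ and $a+p-q+\delta$. Here $p\ge\xi/2$, $q\ge\zeta/2$ and $0\le\delta\le\beta/6$. The sub$*$ inequality reads $\delta+W(p-q+\delta)\le W(p+q)$. Its left side is at most $W(p-q)+\frac32\delta\le W(p-q)+\beta/4$. By concavity of $\omega$,

$$W(p+q)-W(p-q)\ge(p\wedge q)\,\omega(p\vee q)\ge\beta/4 .$$

Hence $f$ is sub$*$.

Suppose $g$ is strictly increasing and $g\circ f$ is subadditive near the origin. The square with center $(u/2,-u/2)$ and side $e$ gives, for all small $|u|$ and $e$,

$$2g\bigl(u+\tfrac1{12}W(e)\bigr)\le g(u+e)+g(u-e).$$

Convolving with a smooth nonnegative kernel of small support, we may assume that $g$ is smooth with $g'(0)>0$. Taylor's theorem at $u=0$ then gives $W(e)=O(e^2)$. This contradicts $W(e)\ge\frac12e\,\omega(e)$. ∎

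**Example 3.** Commutativity is needed for a real scale even when $*$ is linear. Let $u*v=2u+v$ and $f(x,y)=-x-y-\frac13|x-y|$. Along each coordinate, $f$ decreases at a rate between $\frac23$ and $\frac43$. Hence $f(s\wedge\sigma)-f(\sigma)\le2\bigl(f(s)-f(s\vee\sigma)\bigr)$, i.e., $f$ is sub$*$. If $g\circ f$ were subadditive, squares centered on the diagonal would give $g(u+e)+g(u-e)\le2g(u-e/3)$. Smoothing as above shows that this is impossible for strictly increasing $g$.

## 5. Subextremal Functions that are Subadditive

Lemma 2 also shows how little numerical information separates a continuous lattice-subextremal function from a subadditive one. Call a pair $s,\sigma$ *balanced* for $f$ if $f(s)=f(\sigma)$ or $f(s\wedge\sigma)=f(s\vee\sigma)$.

**Theorem 10. Characterization of Continuous Subadditive Functions.** *The following properties of a continuous real-valued function $f$ on a path lattice are equivalent.*

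1° *$f$ is subadditive.*

2° *$f$ is lattice-subextremal and satisfies the subadditive inequality at each balanced pair.*

*Proof.* $1^\circ\Rightarrow2^\circ$. Immediate.

$2^\circ\Rightarrow1^\circ$. By Lemma 1, it suffices to consider a function $\varphi$ on $Q$. Put $t_j=jh$ with $h>0$. We verify $P(i,j)$ for $|i|,|j|\le1$. If $i=0$ or $j=0$, this follows from (1). In each other case we take a rectangle that violates $P(i,j)$ and shrink it to one that violates 2°, using continuity and (1) at each move.

If $i=j=1$, move the left edge inward until the upper left value is $t_{m+1}$. Then move the lower edge inward until the lower right value is $t_{m+1}$. Neither move decreases the lower left value. The pair is now balanced, and the values at its meet and join have sum exceeding $2t_{m+1}$.

If $i=j=-1$, move the right edge inward until the lower right value is $t_{m-1}$. Then move the upper edge inward until the upper left value is $t_{m-1}$. Neither move decreases the upper right value. The pair is now balanced, and the values at its meet and join have sum exceeding $2t_{m-1}$.

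If $i=-1$ and $j=1$, move the left edge inward until the lower left value is $t_m$. This does not increase the upper left value. Then move the upper edge inward until the upper right value is $t_m$. This strictly decreases the upper left value. The pair is now balanced, and the values at its two members have sum less than $2t_m$. The case $i=1$, $j=-1$ is symmetric.

By Lemma 2, $P(i,j)$ holds for all $i,j$. As in the proof of (3), $G(u)=\lceil u/h\rceil$ therefore satisfies $D_\varphi(G)\ge-1$. Multiply by $h$ and let $h\downarrow0$. ∎
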